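# THE NECESSITY OF COMPACTNESS AND UNIFORM CONVERGENCE IN TWO CLASSES OF MODELS WITH ERGODIC DATA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consistency proofs in econometrics usually rest on two conditions: the parameter set is compact, and a sample criterion converges uniformly on it. Newey (1989) showed that on a compact set, with an equicontinuous limit, uniform convergence in probability amounts to pointwise convergence plus stochastic equicontinuity. Andrews (1987, 1992) and Pötscher and Prucha (1989) give related results. An attraction of this approach is that dependence in the data enters only through a pointwise law of large numbers, with no rate.

These results leave open whether the two conditions are required for estimation, or only for this method of proof. When they fail one can turn to sieves or penalties, and with independent data such devices often succeed.

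This paper shows, for two large classes of models, that no such device succeeds if the data are known only to be stationary and ergodic. In the first class the parameter minimizes an expected loss. In the second it solves a conditional moment restriction with a scalar residual. The parameter may be infinite dimensional, and the loss or residual may be nonlinear and discontinuous.

The loss or residual is assumed to have an integrable envelope under a reference measure. The parameter set is assumed complete in the associated $L^1$ metric, and must satisfy a nondegeneracy condition saying that every value could be the true one. The distribution of an observation is left free, apart from absolute continuity, integrability, and identification. Under these conditions:

*Some estimator is consistent for every stationary ergodic process if and only if the parameter set is compact and the sample criterion converges uniformly for every such process. In that case the ordinary extremum estimator is consistent.*

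For an expected loss the uniform convergence in this statement is one-sided. In both classes it is equivalent to a bracketing condition that does not involve the data. One consequence concerns nonparametric mean or quantile instrumental variables, with a bounded structural function of $k$ variables in a Sobolev ball of order $s$. Consistent estimation from all ergodic data is possible exactly when $s>k/2$, although any $s>0$ suffices for independent data with second moments.

Earlier necessity results have a different scope. The key theorem of Vapnik and Chervonenkis (see Vapnik, 1998, Chapter 3) equates one-sided uniform convergence with a strengthened form of consistency of one particular estimator, the sample minimizer. Shalev-Shwartz et al. (2010) show that with independent data other estimators can succeed without uniform convergence. Adams and Nobel (2010) and van Handel (2013) study uniform laws for ergodic data, and the latter characterizes them by brackets, but these are results about sample averages rather than arbitrary estimators.

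The closest precedents are Adams and Nobel (1998) and Nobel (1999), who show that unrestricted densities and regression functions cannot be estimated from all ergodic processes. The idea of a process that resembles a different distribution on each of a sequence of time scales is taken from that work. The results here give necessary and sufficient conditions for general models, and show that the obstacle can arise even for a scalar parameter in a compact set.

Section 2 gives a generic impossibility theorem. Section 3 uses it to obtain the two characterizations, and Section 4 contains examples.

## 2. A Generic Obstacle to Consistency

Let the observations $s_1,s_2,\dots$ take values in a standard Borel space $S$, and write $Pf=\int f\,dP$. A model is a set $\mathcal M$ of distributions for one observation, with a parameter $\theta(P)$ in a separable metric space $(\Theta,d)$. An estimator is any sequence of measurable functions $\hat\theta_n(s_1,\dots,s_n)$. It will be called *ergodically consistent* if
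$$d(\hat\theta_n,\theta(P))=o_p(1)$$
for every stationary ergodic process whose marginal distribution $P$ belongs to $\mathcal M$. No rate, and no uniformity over processes, is required.

**Definition:** (Imitation) A set $\mathcal B$ of distributions *imitates* $P$ if there is a constant $L$ with the following property. For every finite set $F$ of bounded measurable functions and every $\delta>0$, there are $P_1,\dots,P_M\in\mathcal B$ and positive weights $a_i$ summing to one such that
$$|P_if-Pf|<\delta\quad\text{for all } i \text{ and all } f\in F,\tag{2.1}$$
$$\textstyle\sum_i a_iP_i\le LP.\tag{2.2}$$

By (2.1) each $P_i$ passes a prescribed list of moment checks. By (2.2) a process with marginal $P$ can spend a fraction $1/L$ of its time in regimes with these distributions. Only the mixture is bounded by $LP$, and the individual $P_i$ may be highly concentrated. This freedom is what allows a failure of equicontinuity on a compact set to be exploited.

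**Theorem 1:** *Suppose $\mathcal B$ imitates $P$ with constant $L\ge2$. Let $A_n\subset S^n$ be measurable sets with $\operatorname{Prob}((s_1,\dots,s_n)\in A_n)\to1$ for every stationary ergodic process with marginal in $\mathcal B$. Then there is a stationary ergodic process with marginal $P$ for which*
$$\limsup_{n\to\infty}\operatorname{Prob}((s_1,\dots,s_n)\in A_n)\ge 1/L .$$

All proofs are collected in the Appendix. Taking $A_n=\{d(\hat\theta_n,\theta(P))>\varepsilon/2\}$ gives the form used below.

**Corollary 2.1:** *If an ergodically consistent estimator exists, then there are no $P\in\mathcal M$ and $\varepsilon>0$ such that $\{P'\in\mathcal M: d(\theta(P'),\theta(P))\ge\varepsilon\}$ imitates $P$.*

## 3. Converses to the Consistency Theorems

Let $w$ take values in a standard Borel space $W$ with a reference probability measure $\lambda$. Let $q_\theta(w)$, $\theta\in\Theta$, be real measurable functions. They will serve first as losses and then as residuals.

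**Assumption 1:** (Dominance) There is a finite function $G\ge1$ with $\int G\,d\lambda<\infty$ and $|q_\theta|\le G$ for all $\theta$. Also, $d(\theta,\theta')=\int|q_\theta-q_{\theta'}|\,d\lambda$ is positive for $\theta\ne\theta'$.

Topological statements refer to the metric $d$. If $\Theta$ is compact in another metric for which $\theta\mapsto q_\theta$ is $L^1(\lambda)$ continuous, the two topologies coincide. A distribution is *admissible* if the law of $w$ is absolutely continuous with respect to $\lambda$ and $E[G(w)]<\infty$.

The space $\Theta$ is separable. To avoid problems with null sets, suprema are taken over a fixed countable dense set $\Theta_0$. The *extremum estimator* for a criterion $\hat Q_n$ is the first element of $\Theta_0$ at which $\hat Q_n$ is within $1/n$ of its infimum over $\Theta_0$.

The family $q$ has *finite lower brackets* if for every $\varepsilon>0$ there are finitely many $l_j\in L^1(\lambda)$ such that each $\theta$ satisfies, for some $j$,
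$$l_j\le q_\theta\ \ \lambda\text{-a.e.},\qquad \textstyle\int(q_\theta-l_j)\,d\lambda<\varepsilon .$$
It has *finite brackets* if both $q$ and $-q$ have finite lower brackets. This is the usual condition of finite $L^1(\lambda)$ bracketing numbers.

For the first result put
$$\hat Q_n(\theta)=\textstyle\sum_{t=1}^n q_\theta(w_t)/n,\qquad \bar Q(\theta)=E[q_\theta(w)].$$
The model consists of all admissible $P$ for which $\bar Q$ has a unique minimizer $\theta(P)$.

**Assumption 2:** (No Redundant Values) Either (i) $\Theta$ is compact and every $\theta$ equals $\theta(P)$ for some $P$ in the model; or (ii) $\Theta$ is complete and there is $\kappa>0$ such that every $\theta$ equals $\theta(P)$ for some $P$ in the model with $\kappa\le dP/d\lambda\le1/\kappa$.

Some condition of this kind is needed, since losses that are never optimal can be added to a family without changing the estimation problem.

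**Theorem 2:** *Under Assumptions 1 and 2 the following are equivalent.*

*(a) An ergodically consistent estimator exists.*

*(b) $\Theta$ is compact and $q$ has finite lower brackets.*

*(c) $\Theta$ is compact and $\sup_{\theta\in\Theta_0}[\bar Q(\theta)-\hat Q_n(\theta)]^+=o_p(1)$ for every stationary ergodic process with marginal in the model.*

*(d) The extremum estimator is ergodically consistent.*

The passage from (b) to (d) is the argument of Wald (1949), with brackets as in DeHardt (1971). The new part is that (a) implies (b). Thus, whenever Wald's argument is unavailable, every estimator fails.

For the second result the observation is $(w,z)$, with an instrument $z\in[0,1]$. Vector instruments are covered by a Borel isomorphism. The model consists of all admissible distributions for which
$$E[q_\theta(w)\mid z]=0\tag{3.1}$$
has exactly one solution $\theta(P)$. Let $h_j(z)=1(z\le r_j)$, where $r_j$ lists the rationals in $[0,1]$. In the manner of Domínguez and Lobato (2004), put
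$$\hat Q_n(\theta)=\sum_{j\ge1}2^{-j}\Big|\frac1n\sum_{t=1}^nq_\theta(w_t)h_j(z_t)\Big|,\qquad \bar Q(\theta)=\sum_{j\ge1}2^{-j}\big|E[q_\theta(w)h_j(z)]\big|.$$

**Assumption 3:** (Nondegenerate Residuals) $\Theta$ is complete, no two of the $q_\theta$ are proportional $\lambda$-a.e., and $\int q_\theta^+d\lambda$ and $\int q_\theta^-d\lambda$ are bounded away from zero.

**Theorem 3:** *Under Assumptions 1 and 3 the following are equivalent.*

*(a) An ergodically consistent estimator exists.*

*(b) $\Theta$ is compact and $q$ has finite brackets.*

*(c) $\Theta$ is compact and $\sup_{\theta\in\Theta_0}|\hat Q_n(\theta)-\bar Q(\theta)|=o_p(1)$ for every stationary ergodic process with marginal in the model.*

*(d) The extremum estimator is ergodically consistent.*

*If $\Theta$ is not assumed complete, (a) still implies that $\Theta$ is totally bounded.*

Since $\bar Q$ is uniformly continuous, (c) implies stochastic equicontinuity of $\hat Q_n$ on $\Theta_0$. In this model, then, both compactness and stochastic equicontinuity follow from the existence of an ergodically consistent estimator.

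The proofs of necessity use only distributions whose densities are bounded above and away from zero, relative to $\lambda$ or to its product with Lebesgue measure. Those used for Theorem 3 are also identified in a strong sense: the only integrable functions of $w$ with zero conditional mean are multiples of the true residual.

The absence of a rate is essential. Suppose that $\Theta$ is compact, the data are i.i.d., and $E[G^2]<\infty$. For either criterion, $E|\hat Q_n(\theta)-\bar Q(\theta)|\le(E[G^2]/n)^{1/2}$. The largest error over the first $\lfloor n^{1/4}\rfloor$ points of $\Theta_0$ is therefore $o_p(1)$, and minimizing over those points is consistent, with or without brackets.

The theorems make no claim about data restricted by a mixing condition, or about models that restrict the marginal distribution further. Also, Theorem 3 is a single equation result. In a system, one well behaved equation may identify the parameter regardless of the others.

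## 4. Examples

The first example has a scalar parameter, and shows the role of one-sidedness in Theorem 2. Let $w$ and $\theta$ lie on the circle $\mathbb R/\mathbb Z$, with $\lambda$ Lebesgue measure. Let $K\subset[0,1/4]$ be closed and nowhere dense, with $\lambda(K)>0$.

**Corollary 4.1:** *Over absolutely continuous distributions for which it is unique, the maximizer of $\operatorname{Prob}(w\in K+\theta)$ has an ergodically consistent estimator. The minimizer has none.*

The second example is the nonparametric instrumental variables problem that motivated Newey (1989), together with its quantile version. Let $w=(y,x)$ have a Lebesgue density on $\mathbb R\times[0,1]^k$, and let
$$q_\theta(w)=y-\theta(x)\qquad\text{or}\qquad q_\theta(w)=1(y\le\theta(x))-\tau,$$
with $E|y|<\infty$ in the first case and $0<\tau<1$ in the second. The model is that of Theorem 3, and the error is measured in $L^1([0,1]^k)$.

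**Corollary 4.2:** *Let $\Theta$ be a set of functions bounded in absolute value by one. For either residual:*

*(i) If $\Theta$ is closed in $L^1$, an ergodically consistent estimator exists if and only if $\Theta$ has finite $L^1$ brackets.*

*(ii) If $\Theta=\{\theta:|\theta|\le1,\ \|\theta\|_{H^s}\le1\}$ with $s>0$, such an estimator exists if and only if $s>k/2$.*

*(iii) If $\Theta$ consists of all infinitely differentiable functions bounded by one, no such estimator exists.*

The negative conclusions hold even under the completeness condition of Newey and Powell (2003), because the distributions used in the proof satisfy it. In (ii) the set is compact in $L^1$ for every $s>0$, while $s>k/2$ is the condition for compactness in the supremum norm. That stronger compactness, which Newey (1989) uses in this example, therefore cannot be relaxed on the Sobolev scale. Results that dispense with compactness, such as Chen and Pouzo (2012), rely on quantitative control of sampling error. Part (iii) shows that ergodicity cannot take its place.

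## Appendix

**Proof of Theorem 1:** Put $\alpha=1/L\le1/2$.

*Step 1: Regime labels.* Let $\xi$ have distribution $P$. We construct finite valued labels $\sigma_1,\sigma_2,\dots$, conditionally independent given $\xi$. Suppose $\sigma_{<j}=(\sigma_1,\dots,\sigma_{j-1})$ has been constructed, and that every combination $\omega$ of its values has positive probability. Let $f_\omega(s)=\operatorname{Prob}(\sigma_{<j}=\omega\mid\xi=s)$. Choose $P_{j1},\dots,P_{jM_j}\in\mathcal B$ and weights $a_{ji}$ satisfying (2.2) and
$$|P_{ji}f_\omega-Pf_\omega|\le2^{-j-1}Pf_\omega\quad\text{for all }\omega.\tag{A.1}$$
Put $b_{ji}=\alpha a_{ji}$ for $i\ge1$, $b_{j0}=1-\alpha$, and
$$P_{j0}=\big(P-\textstyle\sum_{i\ge1}b_{ji}P_{ji}\big)/(1-\alpha).$$
By (2.2) this is a probability measure, and it satisfies (A.1) because $\alpha\le1-\alpha$.

Let $\sigma_j=i$ with conditional probability $b_{ji}(dP_{ji}/dP)(\xi)$. Then $\operatorname{Prob}(\sigma_j=i)=b_{ji}$, the law of $\xi$ given $\sigma_j=i$ is $P_{ji}$, and
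$$\operatorname{Prob}(\sigma_{<j}=\omega,\ \sigma_j=i)=b_{ji}P_{ji}f_\omega>0 .$$

Let $\nu$ be the law of $\sigma=(\sigma_j)_{j\ge1}$, and $\nu_0$ the product of its marginals. By (A.1) the ratio of $\nu$ to $\nu_0$ on cylinder sets lies between $\prod_j(1-2^{-j-1})\ge1/2$ and $\prod_j(1+2^{-j-1})\le2$. Hence $\nu$ has a density $D$ with respect to $\nu_0$, with $1/2\le D\le2$.

*Step 2: A family of processes.* Let $R=\prod_j[0,2^{-j}]$, which is compact in the $\ell^1$ metric. For $\rho\in R$, let $K_\rho$ be the Markov kernel that, independently over $j$, redraws coordinate $j$ from its marginal with probability $\rho_j$. It is reversible with respect to $\nu_0$.

Define a Metropolis type chain $\sigma(t)$ by proposing $\sigma'$ from $K_\rho$, moving there with probability $D(\sigma')/2$, and otherwise staying put. The measure $D(\sigma)D(\sigma')\nu_0(d\sigma)K_\rho(\sigma,d\sigma')$ is symmetric, so the chain is stationary when started from $\nu$. Put $s_t=H(\sigma(t),U_t)$. Here the $U_t$ are i.i.d. uniform and independent of the chain, and $H$ is chosen so that $H(\sigma,U_1)$ has the conditional law of $\xi$ given $\sigma$. This process is stationary with marginal $P$.

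Suppose all $\rho_j>0$. Then $K_\rho^mf\to\nu_0f$ in $L^2(\nu_0)$ as $m\to\infty$ for functions of finitely many coordinates, and hence for all $f\in L^2(\nu_0)$. Proposals are accepted with probability at least $1/4$, and $\nu$ is equivalent to $\nu_0$. So a set that is almost surely invariant for the chain is also invariant for $K_\rho$, and must be trivial. The chain is therefore ergodic. So is its product with an i.i.d. sequence, and so is $(s_t)$.

Suppose instead that $\rho_j=0$ for exactly one $j$. Then coordinate $j$ never changes. Conditional on its value being $i$, the same argument applied to the other coordinates shows that $(s_t)$ is stationary and ergodic, with marginal $P_{ji}$. Write $\beta_n(\rho)=\operatorname{Prob}((s_1,\dots,s_n)\in A_n)$. For such $\rho$ the hypothesis gives
$$\liminf_n\beta_n(\rho)\ge\textstyle\sum_{i\ge1}b_{ji}=\alpha.\tag{A.2}$$

*Step 3: Category.* Generate the processes for $\rho$ and $\rho'$ from the same random numbers. The first $n$ observations agree unless some decision to redraw differs, so
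$$|\beta_n(\rho)-\beta_n(\rho')|\le n\textstyle\sum_j|\rho_j-\rho'_j|.$$
Thus $R_N=\{\rho:\beta_n(\rho)>\alpha-1/N\text{ for some }n\ge N\}$ is open. By (A.2) it contains every point with exactly one zero coordinate, and these points are dense in $R$. Each set $\{\rho_j>0\}$ is also open and dense. By Baire's theorem some $\rho$ with all coordinates positive belongs to every $R_N$. Its process has the required properties. ∎

The definition of imitation applies without change to finite measures.

**Lemma A.1:** *(a) If a finite union of sets imitates $\mu$, then one of the sets does. (b) In the definition it suffices to take $F$ from a class of bounded functions that is dense in $L^1(\mu)$. (c) If $\mathcal B$ imitates $\mu$ and $g$ is bounded and positive, then the probability measures $g\mu'/\mu'(g)$, $\mu'\in\mathcal B$, imitate $g\mu/\mu(g)$.*

**Proof:** (a) Suppose a union of $N$ sets has constant $L$, and each set fails with constant $NL$ for some pair $(F,\delta)$. Apply the definition to the union, with all these functions and the smallest $\delta$. One of the sets carries weight at least $1/N$. Renormalizing its weights gives a contradiction.

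(b) Approximate each $f\in F$ by $f'$ from the dense class. By (2.2), $\sum_ia_i\mu_i|f-f'|\le L\mu|f-f'|$. If the approximations are close enough, Markov's inequality shows that the indices with $\mu_i|f-f'|\ge\delta/3$ for some $f\in F$ have total weight at most $1/2$. Discarding them at most doubles $L$.

(c) Use the test functions $g$ and $gf$, $f\in F$, with $\delta$ so small that $\mu_i(g)\ge\mu(g)/2$. Again $L$ at most doubles. ∎

**Proof of (b) ⇒ (c) ⇒ (d) ⇒ (a) in Theorems 2 and 3:** Fix $P$ in the model, let $p_w$ be the density of $w$, and let $\hat P_n$ be the empirical distribution. If $0\le f\le2G$ and $\int f\,d\lambda\le\varepsilon$, then for every $B>0$,
$$Pf\le B\varepsilon+2P[G\,1(p_w>B)].$$
So $Pf\le\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. In particular $\bar Q$ is uniformly continuous.

Lower brackets may be truncated so that $|l_j|\le G$. Since $\Theta_0$ is countable, almost surely
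$$\sup_{\Theta_0}(P-\hat P_n)q_\theta\le\max_j(P-\hat P_n)l_j+\omega(\varepsilon).$$
The ergodic theorem now gives (c) of Theorem 2. The same bound applies to $\pm q_\theta h_j$ for each $j$. The terms of the criterion with $j>J$ contribute at most $2^{-J}(\hat P_nG+PG)$, so (c) of Theorem 3 follows.

Under either version of (c), the extremum estimator satisfies, for each $\theta\in\Theta_0$,
$$\bar Q(\hat\theta_n)\le\hat Q_n(\hat\theta_n)+o_p(1)\le\hat Q_n(\theta)+o_p(1)=\bar Q(\theta)+o_p(1).$$
The continuous function $\bar Q$ has the unique minimizer $\theta(P)$ on the compact set $\Theta$, so (d) holds. That (d) implies (a) is immediate. ∎

**A normalization.** For the proofs of necessity, replace $q_\theta$ by $q_\theta/G$ and $\lambda$ by $G\lambda/\int G\,d\lambda$. This multiplies $d$ by a constant and does not affect the bracketing conditions. From now on $|q_\theta|\le1$.

Write $\langle f,p\rangle=\int fp\,d\lambda$. Let $\mathcal D$ be the set of measurable functions that are bounded above and bounded below by a positive constant. They need not integrate to one, and each $p\in\mathcal D$ is identified with the measure $p\lambda$ when speaking of imitation.

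A function $p\in\mathcal D$ represents the admissible distribution proportional to $(p/G)\lambda$, whose density under the original reference measure is proportional to $p$. The expectation of the original $q_\theta$ is then $\langle q_\theta,p\rangle$ times a positive factor that does not depend on $\theta$. By Lemma A.1(c) with $g=1/G$, imitation passes to the distributions represented. Hence Corollary 2.1 can be applied directly to these unnormalized densities. The same conventions are used on $W\times[0,1]$.

The first paragraph of the next proof adapts the use of nets of partitions in van Handel (2013).

**Lemma A.2:** *Suppose $\Theta$ is compact and $q$ does not have finite lower brackets. Then there are $\theta^*\in\Theta$ and a function $0\le\gamma\le2$ with $\int\gamma\,d\lambda>0$ such that, for every $p\in\mathcal D$, neighborhood $O$ of $\theta^*$, and $\eta>0$, the set*
$$\{p'\in\mathcal D:\ \langle q_\theta,p'\rangle<\langle q_{\theta^*}-\gamma,p\rangle+\eta\ \text{ for some }\theta\in O\}$$
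*imitates $p$.*

**Proof:** For a finite measurable partition $\pi$, let $f_\pi$ equal the essential infimum of $f$ on each cell. Null cells are ignored. Suppose that for every $\varepsilon$ some $\pi$ had $\sup_\theta\int(q_\theta-(q_\theta)_\pi)d\lambda\le\varepsilon$. Rounding $(q_\theta)_\pi$ down to multiples of $\varepsilon$ would then give finite lower brackets. Hence there are $c>0$ and points $\theta_\pi$ such that $\gamma^\pi=q_{\theta_\pi}-(q_{\theta_\pi})_\pi$ has integral above $c$ for every $\pi$. Order the partitions by refinement. By compactness of $\Theta$ and Alaoglu's theorem, the net $(\theta_\pi,\gamma^\pi)$ has a cluster point $(\theta^*,\gamma)$, with the weak\* topology of $L^\infty$ in the second coordinate. Then $0\le\gamma\le2$ and $\int\gamma\,d\lambda\ge c$. Since $f_\pi$ increases under refinement,
$$\inf_{\theta\in O}\langle(q_\theta)_\pi,p\rangle\le v:=\langle q_{\theta^*}-\gamma,p\rangle\quad\text{for every }\pi,\ O,\ p.\tag{A.3}$$

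Now fix $p,O,\eta$. By scaling, assume that $\mu=p\lambda$ is a probability measure. We may take $\eta<1$. Put $\alpha=\eta/8$. Given $F$ and $\delta$, choose $\pi$ so that each $f\in F$ varies by at most $\delta/2$ on each cell.

Call a function $u:W\to[0,1]$ a *piece* if it has the following three properties:

- $\mu u>0$;
- $\mu(u1_C)=(\mu u)\,\mu(C)$ for all $C\in\pi$;
- $\mu(q_\theta u)<(v+4\alpha)\,\mu u$ for some $\theta\in O$.

By Zorn's lemma there is a maximal set $\mathcal U$ of pieces all of whose finite sums are at most $2$ a.e. It is countable, since $\sum_{\mathcal U}\mu u\le2$.

Suppose $\sum_{\mathcal U}\mu u\le\alpha$, and let $U=\{\sum_{\mathcal U}u>1\}$. By Markov's inequality, $\mu(U\cap C)\le\alpha\mu(C)$ for each cell. Let $\pi'$ refine $\pi$ by $U$. By (A.3) there is $\theta\in O$ with $\langle(q_\theta)_{\pi'},p\rangle<v+\alpha$. Let $e_C$ be the essential infimum of $q_\theta$ on $C\setminus U$, and let $E_C=\{w\in C\setminus U:q_\theta(w)<e_C+\alpha\}$, a set of positive measure. For $a>0$ put $u=a\sum_C\mu(C)1_{E_C}/\mu(E_C)$. Then $\mu u=a$ and
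$$\mu(q_\theta u)/a\le\textstyle\sum_C\mu(C)e_C+\alpha\le\langle(q_\theta)_{\pi'},p\rangle+2\mu(U)+\alpha<v+4\alpha .$$
For all small $a$ this is a piece that vanishes on $U$, and $a$ can be chosen so that $u\notin\mathcal U$. Adding it to $\mathcal U$ contradicts maximality.

Hence there are $u_1,\dots,u_M\in\mathcal U$ with $A=\sum_i\mu u_i>\alpha$. Put
$$p_i=(1-\alpha)\,p\,u_i/\mu u_i+\alpha p,\qquad a_i=\mu u_i/A .$$
Each $p_i$ lies in $\mathcal D$ and has $\langle q_\theta,p_i\rangle<v+6\alpha<v+\eta$ for some $\theta\in O$. It gives every cell the same mass as $p$, so (2.1) holds. Finally $\sum_ia_ip_i\le(2/\alpha+1)p$, and this constant does not depend on $F$ or $\delta$. ∎

**Proof of (a) ⇒ (b) in Theorem 2:** Put $V(p)=\inf_\theta\langle q_\theta,p\rangle$, so that $|V(p)-V(p')|\le\int|p-p'|\,d\lambda$. Let $\mathcal D_1$ be the set of $p\in\mathcal D$ with a unique minimizer $\theta(p)$.

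We use the following standard theorem (Phelps, 1993, Chapter 5). For a weakly compact convex subset $C$ of a Banach space, the continuous linear functionals whose minimizing sequences in $C$ all converge in norm are dense in the dual space. Apply it to the closed convex hull of $\{q_\theta\}$ in $L^1(\lambda)$, which is weakly compact because $|q_\theta|\le1$. A minimizing sequence in $\{q_\theta\}$ is also minimizing in the hull, and $\Theta$ is complete. Therefore $\mathcal D_1$ is dense in $\mathcal D$ in the $L^\infty$ norm.

*Step 1: Compactness.* Only Assumption 2(ii) needs attention. Suppose $\Theta$ is not totally bounded. Take a sequence $\theta_k$ with mutual distances bounded below, and densities $\kappa\le p_k\le1/\kappa$ with $\theta(p_k)=\theta_k$. Along a subsequence, $p_k\to\bar p$ and $q_{\theta_k}\to\bar q$ weak\*, and $\int(q_{\theta_k}-\bar q)^2d\lambda\to v>0$. Then also $\langle q_{\theta_k},q_{\theta_k}-\bar q\rangle\to v$.

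We claim that $V(p'_k)\to V(\bar p)$ for every uniformly bounded sequence $p'_k\in\mathcal D$ converging weak\* to $\bar p$. Given $\zeta>0$, choose $0\le e\le\zeta$ with $\bar p+e\in\mathcal D_1$. Choose $p_k''\in\mathcal D_1$ with $\|p''_k-p'_k-e\|_\infty\to0$. Every subsequence of $p''_k$ imitates $\bar p+e$, with $M=1$. By Corollary 2.1, $\theta(p''_k)\to\theta(\bar p+e)$. Since the $p_k''$ are uniformly bounded,
$$V(p''_k)=\langle q_{\theta(p''_k)},p''_k\rangle\to V(\bar p+e).$$
Thus $\limsup_k|V(p'_k)-V(\bar p)|\le2\zeta$, which proves the claim.

The claim applies both to $p_k$ and to $p'_k=p_k-(\kappa/4)(q_{\theta_k}-\bar q)$. But
$$V(p'_k)\le\langle q_{\theta_k},p'_k\rangle=V(p_k)-\kappa v/4+o(1),$$
a contradiction. Hence $\Theta$ is compact.

*Step 2: Lower brackets.* Suppose they do not exist, and take $\theta^*$ and $\gamma$ from Lemma A.2. Imitation lowers the criterion near $\theta^*$. We will show that, because it cannot move minimizers, it must lower the minimum value by a fixed amount even when the minimizer is far from $\theta^*$. This will contradict the boundedness of $V$.

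Put $c=\frac12\int\gamma\,d\lambda$ and $\eta=c/7$. The set
$$\mathcal C=\{p\in\mathcal D:\langle1,p\rangle<2,\ \langle\gamma,p\rangle>c\}$$
contains the constant $1$, and $V\ge-2$ on it. Choose $p\in\mathcal C$ with $V(p)<\inf_{\mathcal C}V+\eta$.

By Assumption 2 there is a nonnegative $p^*\in L^1(\lambda)$ whose unique minimizer is $\theta^*$. On the compact set where $\langle q_\theta-q_{\theta^*},p\rangle\le-\eta$, the quantity $\langle q_\theta-q_{\theta^*},p^*\rangle$ is bounded away from zero. Consequently
$$V(p+m)>\langle q_{\theta^*},p+m\rangle-\eta\tag{A.4}$$
when $m$ is a large multiple of $p^*$. Both sides are $L^1$ continuous in $m$, so we may fix $m\in\mathcal D$ satisfying (A.4).

Choose an integer $N>2\langle1,m\rangle/\eta$, and put $\varepsilon=\eta/\|m\|_\infty$ and $\zeta=\eta/(4N)$. For $r=0,\dots,N$ let $m_r=rm/N$. Choose $0\le e_r\le\zeta$ such that $p+m_r+e_r\in\mathcal D_1$, and call its minimizer $\theta_r$.

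Let $\mathcal B_r$ be the set of $p'\in\mathcal D$ such that every minimizer for $p'+m_r+e_r$ is at distance greater than $\varepsilon$ from $\theta_r$. By compactness this property survives small $L^\infty$ perturbations of $p'+m_r+e_r$, and such perturbations can be chosen in $\mathcal D_1$. If $\mathcal B_r$ imitated $p$, the perturbed densities would imitate $p+m_r+e_r$, contrary to Corollary 2.1. So no $\mathcal B_r$ imitates $p$. Neither does $\mathcal D\setminus\mathcal C$, as is seen by taking $F=\{1,\gamma\}$.

By Lemma A.1(a), these finitely many sets do not cover the imitating set of Lemma A.2. Taking $O$ to be the $\varepsilon$-ball around $\theta^*$, we obtain $p'\in\mathcal C$ with two properties:

- for some $\theta$ within $\varepsilon$ of $\theta^*$, $\langle q_\theta,p'\rangle<\langle q_{\theta^*},p\rangle-c+\eta$;
- for each $r$, the density $p'+m_r+e_r$ has a minimizer $\theta'_r$ with $d(\theta'_r,\theta_r)\le\varepsilon$.

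The first property gives $V(p'+m)<\langle q_{\theta^*},p+m\rangle-c+2\eta$. With (A.4),
$$V(p'+m)-V(p+m)<-c+3\eta.\tag{A.5}$$

Next, $\theta_r$ and $\theta'_r$ are minimizers up to $2\zeta$ for $p+m_r$ and $p'+m_r$, respectively. Therefore, for $r\ge1$,
$$V(p+m_r)-V(p+m_{r-1})\le\langle q_{\theta_{r-1}},m\rangle/N+2\zeta,$$
$$V(p'+m_r)-V(p'+m_{r-1})\ge\langle q_{\theta'_r},m\rangle/N-2\zeta\ge(\langle q_{\theta_r},m\rangle-\eta)/N-2\zeta .$$
Subtracting and summing over $r$,
$$[V(p'+m)-V(p')]-[V(p+m)-V(p)]\ge\langle q_{\theta_N}-q_{\theta_0},m\rangle/N-\eta-4N\zeta\ge-3\eta .$$
Together with (A.5) this gives $V(p')<V(p)-c+6\eta<\inf_{\mathcal C}V$, although $p'\in\mathcal C$. ∎

**Proof of (a) ⇒ (b) in Theorem 3:** Let $\kappa\in(0,1)$ be a lower bound for $\int q_\theta^\pm d\lambda$, and define
$$p^\theta=1(q_\theta>0)\big/\textstyle\int q_\theta^+d\lambda+1(q_\theta\le0)\big/\int q_\theta^-d\lambda .$$
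Then $1\le p^\theta\le1/\kappa$ and $\langle q_\theta,p^\theta\rangle=0$.

Suppose (b) fails. We first find $\theta^\circ\in\Theta$, a density $p\in\mathcal D$ with $\langle q_{\theta^\circ},p\rangle=0$, and positive constants $c,\varepsilon,L$ with the following property. For every finite $F$ and $\delta>0$ there are finitely many weights $a_i$ summing to one, points $\theta_i$, and densities $p_i^+,p_i^-\in\mathcal D$ such that, for both signs and all $f\in F$,
$$d(\theta_i,\theta^\circ)\ge\varepsilon,\quad \pm\langle q_{\theta_i},p_i^\pm\rangle\ge c,\quad |\langle f,p_i^\pm-p\rangle|<\delta,\quad \textstyle\sum_ia_ip_i^\pm\le Lp.\tag{A.6}$$

*Case 1: $\Theta$ is not totally bounded.* Take an $\varepsilon$-separated sequence $\theta_k$, and write $q_k=q_{\theta_k}$ and $p_k=p^{\theta_k}$. Along a subsequence, $p_k\to\bar p$, $q_k\to\bar q$, and $q_kp_k\to h$ weak\*, and $\langle q_k,q_k-\bar q\rangle\to v>0$.

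Since $\int h\,d\lambda=0$, we have $\langle h/\bar p,p_j\rangle\to0$. Fix $j$ with $|\langle h/\bar p,p_j\rangle|<\kappa v/8$. Put $\theta^\circ=\theta_j$, $p=p_j$, and
$$p_k^\pm=p\,p_k/\bar p\pm(\kappa/4)(q_k-\bar q).$$
These functions lie between $\kappa/2$ and $\kappa^{-2}+1$, and converge weak\* to $p$. Also
$$\langle q_k,p_k^\pm\rangle\to\langle h/\bar p,p\rangle\pm\kappa v/4 .$$
So (A.6) holds with $c=\kappa v/8$ and a single large $k$.

*Case 2: $\Theta$ is totally bounded.* Then it is compact, so $q$ or $-q$ lacks finite lower brackets. Changing sign does not alter the model, so assume that $q$ does. Take $\theta^*$ and $\gamma$ from Lemma A.2. Put $\Gamma=\int\gamma\,d\lambda$, $q^*=q_{\theta^*}$, and $p^*=p^{\theta^*}$. Note that $\langle\gamma,p\rangle\ge\Gamma$ whenever $p\ge1$.

Let $g$ be the multiple of $1(q^*>0)$ with $\langle q^*,g\rangle=\Gamma/4$. Apply Lemma A.2 at $p^*$, with $\eta=\Gamma/2$, $F=\{q^*\}$, and
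$$O=\{\theta:0<\langle q_\theta,p^*+g\rangle<\Gamma/2\}.$$
This gives $\theta^\circ\in O$ and $r\in\mathcal D$ with $\langle q_{\theta^\circ},r\rangle<-\Gamma/2$ and $|\langle q^*,r\rangle|<\Gamma/8$. For a suitable $b\in(0,1)$, the density $p=p^*+g+br$ then satisfies
$$p\ge1,\qquad\langle q_{\theta^\circ},p\rangle=0,\qquad\Gamma/8<\langle q^*,p\rangle<3\Gamma/8 .$$

Apply Lemma A.2 again, now at $p$, with $\eta=\Gamma/2$ and the neighborhood $\{\theta:\langle q_\theta,p\rangle>\Gamma/8\}$. It supplies weights $a_i$, points $\theta_i$ in this neighborhood, and densities $p_i^-$ with $\langle q_{\theta_i},p_i^-\rangle<-\Gamma/8$. With $p_i^+=p$, (A.6) holds for $c=\Gamma/8$ and $\varepsilon=c/\|p\|_\infty$.

*Adding the instrument.* Consider any $\theta$ and $p'\in\mathcal D$ with $\langle q_\theta,p'\rangle=0$. Take a weak\* dense sequence $u_1=0,u_2,\dots$ in the unit ball of the subspace $\{u\in L^\infty:\langle q_\theta,p'u\rangle=0\}$. Put $u(w,z)=u_j(w)$ for $z\in(2^{-j},2^{1-j}]$. For $0<t\le1/2$, the density $p'(w)(1+tu(w,z))$ satisfies (3.1) at $\theta$.

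If $f\in L^1(\lambda)$ satisfies the same restriction, then the functional $u\mapsto\langle f,p'u\rangle$ vanishes at every $u_j$. It therefore vanishes on the kernel of $u\mapsto\langle q_\theta,p'u\rangle$, so $f$ is a multiple of $q_\theta$. By Assumption 3, $\theta$ is the only solution of (3.1).

Let $u^\circ$ be this function for the pair $(\theta^\circ,p)$, and $u^\theta$ the function for $(\theta,p^\theta)$. Fix $0<t\le1/2$ with $2t\langle1,p\rangle<c$. The density
$$f^\circ(w,z)=p(w)(1+tu^\circ(w,z))$$
is in the model, with parameter $\theta^\circ$.

Take the objects in (A.6), with $1\in F$ and $\delta<\langle1,p\rangle$. Then $\langle1,p_i^\pm\rangle\le2\langle1,p\rangle$, so
$$\pm\langle q_{\theta_i},\,p_i^\pm(1+tu^\circ(\cdot,z))\rangle>0\quad\text{for all }z.$$
There is therefore a measurable $b_i(z)\in(0,1)$ for which the first line below is orthogonal to $q_{\theta_i}$ at each $z$. For small $\beta>0$ define
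$$f_i(w,z)=\begin{cases}[\,b_i(z)p_i^+(w)+(1-b_i(z))p_i^-(w)\,]\,(1+tu^\circ(w,z)),&z>\beta,\\[2pt] p^{\theta_i}(w)\,(1+u^{\theta_i}(w,z/\beta)/2),&z\le\beta.\end{cases}$$
This density is bounded above and away from zero, and satisfies (3.1) at $\theta_i$. The second line makes that solution unique.

The second line is at most $2/\kappa$. Together with (A.6), this gives $\sum_ia_if_i\le L'f^\circ$, with $L'$ independent of $F$, $\delta$, and $\beta$.

To check (2.1), consider test functions
$$\textstyle\sum_{l}\phi_l(w)\chi_l(z)\big/(1+tu^\circ(w,z)),$$
with finitely many bounded $\phi_l$ and $\chi_l$. These are dense in $L^1$. If $F$ contains the $\phi_l$, the integral of such a function against $f_i-f^\circ$ is $O(\delta+\beta)$, uniformly in $i$. By Lemma A.1(b), the densities in the model with parameter at distance at least $\varepsilon$ from $\theta^\circ$ imitate $f^\circ$. Corollary 2.1 shows that (a) fails.

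Completeness of $\Theta$ was used only in Case 2, which gives the last assertion of the theorem. ∎

**Proof of Corollary 4.1:** Take $q_\theta=\pm1_{K+\theta}$. If $K+t=K$ a.e. with $t\neq0$, the same holds for all multiples of $t$. Some multiple lies in $(1/4,3/4)$, where the two sets are disjoint. This is impossible, so Assumption 1 holds. Translation is $L^1$ continuous, so $\Theta$ is compact. The uniform distributions on $K+\theta$ and on its complement verify Assumption 2(i) for the two signs.

Let $K^\delta$ be the closed $\delta$-neighborhood of $K$, and let $\theta_j$ be a grid with spacing at most $\delta$. The functions $-1_{K^\delta+\theta_j}$ are lower brackets for $-1_{K+\theta}$, with gap $\lambda(K^\delta)-\lambda(K)\to0$. So the maximizer is estimable.

For $q_\theta=1_{K+\theta}$, take any finite collection $l_j$. For each $j$ with $\lambda(l_j>0)>0$, choose a density point $w_j$ of $\{l_j>0\}$. The sets $w_j-K$ are nowhere dense, so some $\theta$ lies in none of them. Then $q_\theta$ vanishes near every $w_j$, and none of these $l_j$ lies below it a.e. The remaining $l_j$ leave a gap of at least $\lambda(K)$. By Theorem 2 the minimizer is not estimable. ∎

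**Proof of Corollary 4.2:** Let $\lambda$ be the product of the standard normal distribution $\Phi$ and Lebesgue measure. Take $G=1+|y|$ for the mean residual and $G=1$ for the quantile residual. Then $d$ equals $\int|\theta-\theta'|dx$ or $\int|\Phi(\theta)-\Phi(\theta')|dx$, and both are equivalent to the $L^1$ distance. The values of the residuals on $|y|>1$ show that no two are proportional, and that the integrals of their positive and negative parts are bounded away from zero.

Each residual is monotone in $\theta(x)$, so brackets for $\Theta$, truncated to $[-1,1]$, give brackets for $q$. Conversely, $\int q_\theta(y,x)\,\Phi(dy)=\psi(\theta(x))$, where $\psi(a)=-a$ or $\psi(a)=\Phi(a)-\tau$. On $[-1,1]$ this function is monotone with a Lipschitz inverse. Integrating brackets for $q$ over $y$, truncating to $\psi([-1,1])$, and applying $\psi^{-1}$ gives brackets for $\Theta$. Finite brackets imply total boundedness, so (i) follows from Theorem 3. The set in (iii) is not totally bounded, so (iii) follows from the last assertion of that theorem.

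The set in (ii) is compact in $L^1$ by Rellich's theorem. If $s>k/2$ it is compact in the supremum norm, and so has finite brackets.

Suppose $s\le k/2$. Fix a smooth, compactly supported $b_1:\mathbb R^k\to[0,1]$ equal to one near the origin. As $r\to0$, the functions $b_1(x/r)$ are bounded in $H^s$ and tend to zero in $L^2$. They therefore tend to zero weakly in $H^s$. Taking convex combinations gives functions $b:\mathbb R^k\to[0,1]$, equal to one near the origin, with arbitrarily small support and $H^s$ norm.

Now let $u_j$ be any finite collection of proposed upper brackets. For each $j$ such that $\{u_j<1\}$ has positive measure, choose a density point $x_j$ of that set inside the cube, with the $x_j$ distinct. For a suitable $b$, the function $\theta(x)=\sum_jb(x-x_j)$ belongs to $\Theta$ and has integral less than $1/2$. It equals one near each $x_j$, so it lies below none of these $u_j$ a.e. Every remaining $u_j$ has $\int(u_j-\theta)dx>1/2$. Thus $\Theta$ does not have finite brackets, and (ii) follows from (i). ∎
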